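# Tight Bounds for Deterministic $(1,k)$-Minimal Skew Join

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel join is $(\alpha,k)$-minimal if it takes $\alpha$ rounds and keeps the workload and network traffic of every machine within $k$ times an even share. For $t$ machines and skew factor $\sigma$, the ratio of output size to input size, Huang and Fu give $k=2+t/\sigma$ with one randomized round or three deterministic rounds. We determine what one deterministic round can achieve. Let the input have $n\ge t^3$ tuples, with $n$ and $t$ powers of two, and let keys have $w\ge 4\log_2 n$ bits. Every deterministic one-round algorithm has $k\ge\frac1{12}\sqrt{t/\sigma}$ on some input with skew factor between $\sigma$ and $2\sigma$, however it encodes its messages. For $w\le t^{1/4}$ and a given lower bound $\sigma\ge1$ on the skew factor, we attain $k=O(1+\sqrt{t/\sigma})$, using fixed hash functions whose existence we prove non-constructively. In comparison, the best randomized value is $1+\sqrt t/\sigma$, up to a factor $O(\log n)$.

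## 1 Introduction

A **computer cluster** computes an equi-join by sending tuples with equal keys to common machines. When a few keys are frequent in both tables, the result is much larger than the input, and the machine that generates the most results decides the running time. This is known as **join product skew**. The usual remedies are to send tuples to random machines, or to spend additional rounds on collecting statistics.

### 1.1 The One-Round Skew Join Problem

Huang and Fu [6] propose one algorithm of each kind. **RandJoin** arranges the $t$ machines in a matrix and sends each tuple to a random row or column. **StatJoin** counts the occurrences of every key and then allocates the results deterministically. Let $\sigma$ be the ratio of output size to input size. Under conditions on the key frequencies, their bounds are that RandJoin is $(1,2+t/\sigma)$-minimal with high probability, and that StatJoin is $(3,2+t/\sigma)$-minimal.

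We ask how far these bounds can be improved by an algorithm that has the advantages of both: a single round, and a guarantee that never fails.

### 1.2 The Role of the Skew Factor

A large output pays for communication, since the allowance of a machine grows with the output size. Broadcasting the whole input is deterministic, takes one round, and gives $k=O(1+t/\sigma)$. Constant $k$ is therefore easy when $\sigma\ge t$. The question is what can be done for smaller $\sigma$.

Known lower bounds for one-round joins concern the amount of data that a machine receives [2, 3, 9]. For two tables they stop at the load of a randomized matrix algorithm, which corresponds to $k$ of order $\sqrt t/\sigma$. To go further we must also use the requirement that the output be balanced.

### 1.3 Main Contributions

We assume throughout that the input size $n$ and the number of machines $t$ are powers of two, that $n\ge t^3$, and that keys have $w\ge4\log_2 n$ bits. Our contributions are as follows.

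(1) Every deterministic one-round algorithm has $k\ge\frac1{12}\sqrt{t/\sigma}$ on some input with skew factor in $[\sigma,2\sigma]$. This holds for arbitrary messages, and even if the algorithm is tuned to $\sigma$. Thus constant $k$ requires $\sigma=\Omega(t)$, the point at which broadcasting already works.

(2) For $w\le t^{1/4}$ we give a deterministic algorithm, **QuorumJoin**, with $k=O(1+\sqrt{t/\sigma})$ on all inputs with skew factor at least a given $\sigma\ge1$. It needs no condition on key frequencies. Its hash functions are fixed in advance and are not explicit.

(3) Both results come from a trade-off. Suppose that each machine may receive $O(\rho n/t)$ words. Then the best output imbalance of a deterministic algorithm tuned to $\sigma$ is
$$\Theta\left(1+\frac{t}{\sqrt{\rho\max(\rho,\sigma)}}\right),$$
provided that $w\le t^{1/4}$, $4\sqrt{wt}\le\rho\le t$ and $\sigma\ge\rho^2/t$.

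(4) As a function of $\sigma$, the bound $2+t/\sigma$ cannot be improved by more than a constant factor in one deterministic round. An algorithm with constant $k$ at skew factor $t$ has $k=\Omega(t/\sigma)$ at every $1\le\sigma\le t$.

(5) Randomized algorithms that always return the correct result need $k=\Omega(\sqrt t/\sigma)$, and RandJoin achieves $k=O(1+\sqrt t\log n/\sigma)$ with high probability. At $\sigma=\sqrt t\log n$, randomization thus gives constant $k$, while deterministic algorithms need $k=\Omega(t^{1/4}/\sqrt{\log n})$.

Section 2 fixes the model. Section 3 proves the lower bounds and Section 4 presents QuorumJoin. Section 5 reviews related work, and Section 6 concludes.

## 2 $(1,k)$-Minimal Algorithm

The tables $S$ and $T$ have $n$ tuples in total. Each of the $t\ge2$ machines $\mathcal M_0,\dots,\mathcal M_{t-1}$ initially holds $m=n/t\ge t^2$ tuples, placed arbitrarily. A **word** has $w$ bits. A join key is one word, and a tuple is $O(1)$ words.

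If key $x$ occurs $M_x$ times in $S$ and $N_x$ times in $T$, the join has $W=\sum_x M_xN_x$ results. Its **skew factor** is $W/n$. For $\sigma\ge1$, let $\mathcal I_\sigma$ be the set of inputs with $\sigma n\le W\le2\sigma n$. We write $[y]=\{0,\dots,y-1\}$.

### 2.1 One Round

Each machine sends a possibly empty sequence of words to every other machine. These messages are arbitrary functions of the sender's data. The **view** of a machine consists of its own data and the messages it receives, and its output is a function of its view. A randomized algorithm may also use shared random bits.

An algorithm may depend on $n,t,w$ and a target skew factor. It must be correct on every input and for all random bits: only true results are output, and each is output at least once.

### 2.2 Workload and Network Transmission Cost

Following [6], an algorithm is **$(1,k)$-minimal** on an input with $W\ge n$ if every machine meets two conditions, where $k\ge1$:

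- It receives at most $kW/t$ tuples and outputs at most $kW/t$ results.
- It sends and receives at most $k(n+W)/t$ words in total.

Our lower bounds use only the limits on results output and on words received. On $\mathcal I_\sigma$, the latter limit is at most $3k\sigma m$. The **output imbalance** is the largest number of results output by a machine, divided by $W/t$.

### 2.3 Computational Cost

The definition in [6] also limits local computation to a constant times an even share. Since our $k$ is not constant, we leave out this condition. The lower bounds allow unlimited computation, and Section 4.5 bounds the running time of QuorumJoin.

We use the following Chernoff bound [12]. If $X$ is a sum of independent indicator variables and $R\ge6E[X]$, then
$$\Pr[X\ge R]\le2^{-R}.\tag{1}$$

## 3 Lower Bounds

On an input with a very large join, some machine must output many results. We show that most of the join can be destroyed without changing the view of that machine. It then outputs the same results, which are now far more than its share.

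### 3.1 Preliminaries

Let $d\le t/2$ and $\mu\le m$ be powers of two. Half of the machines, the **$S$-machines**, hold only tuples of $S$. The other half are **$T$-machines**. We divide the machines into $t/(2d)$ groups, each with $d$ machines of either kind. Each group owns $m/\mu$ **slots**, so there are $n/(2d\mu)$ slots in all.

Divide the key space into $n$ disjoint ranges of size $2^w/n$, and give each slot its own range. A key from an unused range is called **void**. An **assignment** $x$ chooses a key $x_s$ from the range of each slot $s$.

In the table $S(x)$, every $S$-machine holds a **bundle** of $\mu$ tuples with key $x_s$ for each slot $s$ of its group. The table $T(x)$ is defined in the same way on the $T$-machines. All non-key fields are fixed. Each key $x_s$ occurs $d\mu$ times in each table, so
$$|S(x)\Join T(x)|=d\mu n/2.\tag{2}$$

A **variant** of the data of an $S$-machine replaces the key of each bundle by any key from the same range. A bundle is **intact** if its key is still $x_s$. A bundle that is not intact matches no key of the assignment $x$.

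Fix a deterministic algorithm. The message from an $S$-machine $\mathcal M_i$ to another machine $\mathcal M_\ell$ is a function $f_{i\ell}(y)$ of the vector $y$ of its bundle keys. Let $y$ be uniform over the product of the ranges. A message $z$ of $|z|$ words is **rare** for $(i,\ell)$ if
$$\Pr[f_{i\ell}(y)=z]\le2^{-w(2|z|+1)}.$$
An assignment $x$ is **typical** if no $S$-machine sends a rare message on $S(x)$.

**Lemma 1.** *A uniformly random assignment is typical with probability at least $3/4$.*

*Proof:* There are $2^{wj}$ messages of $j$ words. For each pair $(i,\ell)$, the message sent is therefore rare with probability at most $\sum_{j\ge0}2^{wj}2^{-w(2j+1)}\le2^{1-w}$. There are at most $t^2/2$ pairs, and $t^22^{-w}\le1/4$. ∎

**Lemma 2.** *Let $x$ be typical and $\rho\ge1$. Suppose that $\mathcal M_\ell$ receives at most $\rho m$ words from the $S$-machines on $S(x)$. Then each $S$-machine other than $\mathcal M_\ell$ has a variant on which it sends the same message to $\mathcal M_\ell$, such that at most $6\rho m$ bundles of $S$ remain intact in total.*

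*Proof:* Let $z$ be the message from $\mathcal M_i$, and let $c=4|z|+2$. A uniform vector $y$ agrees with $x$ in $c$ or more slots with probability at most
$$m^c(n/2^w)^c\le(n^2/2^w)^c\le2^{-wc/2}=2^{-w(2|z|+1)}.$$
Since $z$ is not rare, the event $f_{i\ell}(y)=z$ has larger probability. Hence some $y$ produces $z$ and leaves at most $4|z|+1$ bundles intact.

Summing over the senders gives at most $4\rho m+t/2$ intact bundles. If $\mathcal M_\ell$ is an $S$-machine, it has at most $m$ more. The total is at most $6\rho m$. ∎

### 3.2 Deterministic Algorithms

**Theorem 1.** *Let $1\le\sigma_0\le\sigma$ and $\rho,\kappa\ge1$. Suppose that in a deterministic one-round algorithm each machine receives at most $\rho m$ words on every input in $\mathcal I_{\sigma_0}$, and outputs at most $\kappa W/t$ results on every input in $\mathcal I_\sigma$. Then*
$$\kappa\ge\frac{t}{48\sqrt{\rho\max(\rho,\sigma)}}.$$

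*Proof:* Suppose that $\kappa$ is smaller, and let $B=\sigma t/(6\rho)$. Since $\kappa\ge1$, we have $t>48\rho$ and $B>1$. We first choose $d$ and $\mu$ so that
$$d\mu^2\le B\qquad\text{and}\qquad d\mu>4\kappa\sigma.\tag{3}$$

[CASE 1]: $B<t$. Let $\mu=1$, and let $d$ be the largest power of two not exceeding $B$. Then $d\le t/2$, and
$$d>B/2=4\sigma\cdot\frac{t}{48\rho}>4\kappa\sigma.$$

[CASE 2]: $B\ge t$. Let $d=t/2$, and let $\mu$ be the largest power of two not exceeding $\sqrt{2B/t}$. Then
$$d\mu>\frac t4\sqrt{\frac{\sigma}{3\rho}}=4\sigma\cdot\frac{t}{16\sqrt{3\rho\sigma}}>4\kappa\sigma.$$

In both cases (3) gives $\mu\le B/(4\kappa\sigma)\le t\le m$, so the parameters are admissible.

Fix a typical assignment $x$. By (2) and (3), the input $(S(x),T(x))$ has more than $2\kappa\sigma n$ results. By correctness, some machine $\mathcal M_\ell$ outputs more than $2\kappa\sigma n/t$ of them.

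Next we bound what $\mathcal M_\ell$ receives. Give the tuples of $T(x)$ a void key, one at a time. The join size falls from above $2\sigma_0n$ to zero in steps of $d\mu\le t^2\le n$, so some intermediate input lies in $\mathcal I_{\sigma_0}$. The messages of the $S$-machines never change. Hence they send at most $\rho m$ words to $\mathcal M_\ell$ on $S(x)$, and Lemma 2 applies.

Return to $(S(x),T(x))$, and switch the $S$-machines to the variants of Lemma 2, one machine at a time. Each intact bundle contributes $d\mu^2$ results, and other bundles contribute none. At the end the join size is at most
$$6\rho m\,d\mu^2\le6\rho mB=\sigma n.$$
Each switch lowers it by at most $m\,d\mu^2\le\sigma n$. Since it starts above $2\sigma n$, some input in the sequence lies in $\mathcal I_\sigma$.

The view of $\mathcal M_\ell$ is the same throughout the sequence. On that input it therefore outputs more than $2\kappa\sigma n/t\ge\kappa W/t$ results, a contradiction. ∎

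**Corollary 1.** *If a deterministic algorithm is $(1,k)$-minimal on $\mathcal I_\sigma$, then $k\ge\frac1{12}\sqrt{t/\sigma}$.*

*Proof:* Theorem 1 with $\sigma_0=\sigma$, $\rho=3k\sigma$ and $\kappa=k$ gives $k\ge t/(144k\sigma)$. ∎

**Corollary 2.** *Let $1\le\sigma\le t$. If a deterministic algorithm is $(1,c)$-minimal on $\mathcal I_t$ and $(1,k)$-minimal on $\mathcal I_\sigma$, then $k\ge t/(6912\,c^2\sigma)$.*

*Proof:* Apply Theorem 1 to the skew factors $\sigma\le t$, with $\rho=3k\sigma$ and $\kappa=c$. Either $\rho>t$, or $c\ge\sqrt{t/\rho}/48$. In both cases $3k\sigma\ge t/(48c)^2$. ∎

### 3.3 Randomized Algorithms

For comparison, we determine the randomized value of $k$ up to a logarithmic factor.

**Theorem 2.** *If a randomized algorithm is $(1,k)$-minimal with probability at least $1/2$ on each input in $\mathcal I_\sigma$, then $k\ge\sqrt t/(24\sigma)$.*

*Proof:* We may assume $\sigma<\sqrt t/24$. Let $\mu=1$, and let $d$ be the power of two in $[2\sigma,4\sigma)$. For a slot $s$, let $T_s(x)$ be the table in which all $n/2$ tuples have key $x_s$. The input $(S(x),T_s(x))$ has $dn/2$ results and lies in $\mathcal I_\sigma$.

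By averaging, we can fix the random bits so that the algorithm is $(1,k)$-minimal with probability at least $1/2$ over uniform $x$ and $s$. By Lemma 1, there is then a typical $x$ for which it is $(1,k)$-minimal for at least a quarter of the $n/(2d)$ slots. Call these slots good. There are at least $n/(32\sigma)$ good slots, and for each of them at least $t/k$ machines output a result.

Fix a machine $\mathcal M_\ell$. It receives at most $\rho m$ words from the $S$-machines, where $\rho=3k\sigma$. Let $S'$ be the table given by Lemma 2, which does not depend on $s$. If slot $s$ has no intact bundle in $S'$, then $S'\Join T_s(x)$ is empty. In that case $\mathcal M_\ell$ also outputs nothing on $(S(x),T_s(x))$, since its view is the same.

Thus each machine outputs a result for at most $6\rho m$ slots. Counting pairs of a slot and such a machine gives
$$\frac n{32\sigma}\cdot\frac tk\le6\rho mt=18k\sigma n,$$
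that is, $k^2\ge t/(576\sigma^2)$. ∎

RandJoin uses an $a\times b$ matrix of machines. It sends each tuple of $S$ to a random row and each tuple of $T$ to a random column. We take $ab=t$ and $a\le b\le2a$.

**Theorem 3.** *On any input with skew factor at least $\sigma\ge1$, RandJoin with this matrix is $(1,O(1+\sqrt t\log n/\sigma))$-minimal with probability at least $1-1/n$.*

*Proof:* For a given machine, let $X_x$ and $Y_x$ count the tuples with key $x$ that it receives from $S$ and from $T$. Apply (1) with $R=\max(6E[X],3\log_2n)$ to each such count and to the total of each row and column. There are at most $(n+2)t$ distinct counts, and each fails with probability at most $n^{-3}$.

Hence, with probability at least $1-1/n$, every machine receives $O(n/\sqrt t)$ tuples and satisfies, for all $x$,
$$X_xY_x\le36M_xN_x/t+3(X_x+Y_x)\log_2n.$$
Its output is then $O(W/t+n\log n/\sqrt t)$. It sends $O(n/\sqrt t)$ words. Dividing by $W/t\ge\sigma n/t$ gives the claim. ∎

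## 4 QuorumJoin – A Deterministic Algorithm

In this section we assume $w\le t^{1/4}$. This holds for all large $t$ if $n$ is polynomial in $t$ and $w=O(\log n)$.

A fixed hash function fails on keys that are chosen to collide. QuorumJoin therefore uses many hash functions, and each sender skips those that work badly on its own data. If every sender keeps three quarters of them, any two matching tuples still meet in many places. It remains to choose one such place for each result, evenly and without further communication.

### 4.1 Preliminaries

Let $D$ be the power of two with $8w\le D<16w$. The inequalities $12\log_2t\le w\le t^{1/4}$ force $w\ge16$, and so
$$D\le\sqrt t\qquad\text{and}\qquad D^2\le256\sqrt t.\tag{4}$$
The algorithm has two parameters $\rho$ and $\mu$, both powers of two, with
$$\sqrt t\le\rho\le t,\qquad g=t/\rho,\qquad1\le\mu\le\min(g,\rho/D).$$
Note that $g\le\rho$, and that $\mu=1$ is always allowed.

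A **bundle** is now the set of all tuples on one machine with a given table and key. It is **small** if it has fewer than $\mu$ tuples, **big** if it has at least $\rho$, and **medium** otherwise. Tuples inherit the class of their bundle.

Each machine lists its tuples bundle by bundle, and $p(u)\in[m]$ denotes the position of tuple $u$. The **id** of a tuple $u$ on $\mathcal M_i$ is $im+p(u)$. We use the following fact repeatedly: among $s\ge y$ consecutive positions, at most $2s/y$ lie in one residue class modulo any integer $y'\ge y$.

### 4.2 Small and Big Bundles

Arrange the machines in a matrix with $\rho$ rows and $g$ columns. A tuple $u$ on $\mathcal M_i$ has row $p(u)\bmod\rho$. Its column is $i\bmod g$ if it is small, and $p(u)\bmod g$ otherwise. Every tuple is sent, with its id and class, to all machines in its row and in its column.

Consider two matching tuples that are not both medium. Order the classes as small, medium, big. Let $u$ be the tuple of lower class, taking the $S$-tuple in a tie, and let $v$ be the other. Then $u$ is small or $v$ is big. The result is output by the machine in the column of $u$ and the row of $v$.

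### 4.3 Medium Bundles

Let $q=g/\mu$ and $\lambda=\rho/(D\mu)$. We arrange the machines a second time, in $D$ **layers**. Each layer has $q$ **buckets**, each bucket has $\mu\times\mu$ **cells**, and each cell has $\lambda$ machines. This uses $Dq\mu^2\lambda=t$ machines. We write $(j,\beta,e,f)$ for cell $(e,f)$ of bucket $\beta$ in layer $j$. Layer $j$ has a hash function $h_j:\{0,1\}^w\to[q]$, fixed in Lemma 3.

**Quorums.** Bucket $\beta$ of layer $j$ is **crowded** at $\mathcal M_i$ if $h_j$ maps the keys of more than $64m/q$ tuples of $\mathcal M_i$ to $\beta$. A key is **exceptional** at $\mathcal M_i$ if its bucket is crowded in at least $D/4$ layers.

The **quorum** of a medium tuple is the set of all layers if its key is exceptional at its machine. Otherwise it is the set of layers in which its bucket is not crowded. A quorum has at least $3D/4$ layers, so any two quorums share at least $D/2$.

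The **label** of a tuple is its id together with its quorum. A label has at most $2D$ bits, which is $O(1)$ words.

**Routing.** Let $u$ be a medium tuple with key $x$. For each layer $j$ in its quorum, $u$ is sent with its label to all machines of the following cells:

- $(j,h_j(x),p(u)\bmod\mu,f)$ for all $f\in[\mu]$, if $u\in S$;
- $(j,h_j(x),e,p(u)\bmod\mu)$ for all $e\in[\mu]$, if $u\in T$.

**Result-to-machine mapping.** A function $\varphi$, fixed in Lemma 4, maps each ordered pair of labels to a layer that lies in both quorums. Define
$$F(y,y')=12yy'/D+6D(y+y').$$
Consider a cell in layer $j$. Let $P_x$ and $Q_x$ be the tuples with key $x$ that it receives from $S$ and from $T$. Cut $P_x$, in id order, into **strips** of $D^2$ tuples, the last of which may be shorter. A strip $P\subseteq P_x$ has **weight** $F(|P|,|Q_x|)$.

The strips of all keys are taken in a fixed order. Each goes to the machine of the cell with the least weight so far, with ties broken by index. This is the greedy rule that StatJoin uses for small join results. All machines of the cell have received the same medium tuples for this cell, so they compute the same allocation. The owner of $P$ outputs the pairs $(u,v)\in P\times Q_x$ whose labels $\varphi$ maps to $j$.

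### 4.4 QuorumJoin Algorithm

---

**QuorumJoin$(\rho,\mu)$**

*Map Phase:* Each machine forms its bundles and sends every tuple to its row and column. It then finds its crowded buckets, computes the quorums of its medium tuples, and sends these tuples to their cells.

*Reduce Phase:* Each machine outputs the results of its matrix position, as in Section 4.2. It then computes the allocation of strips in its cell and outputs the results of its own strips, as in Section 4.3.

---

### 4.5 Analysis

We first show that suitable functions $h_j$ and $\varphi$ exist. Recall that a random polynomial of degree less than $r$ over a finite field takes $r$-wise independent uniform values.

**Lemma 3.** *There are functions $h_j$, $j\in[D]$, with the following property. For any sets $X_j\subseteq[q]$ with $|X_j|\le q/64$, fewer than $4q$ keys $x$ satisfy $h_j(x)\in X_j$ for at least $D/4$ layers $j$.*

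*Proof:* Choose the $h_j$ independently, each $4q$-wise independent and uniform. Fix the sets $X_j$. A given key satisfies the condition with probability at most $2^D64^{-D/4}=2^{-D/2}$. Hence $4q$ given keys all satisfy it with probability at most $2^{-2qD}$.

There are at most $2^{qD}$ choices of the sets, and at most $2^{4qw}\le2^{qD/2}$ choices of the keys. By the union bound, the property fails with probability at most $2^{-qD/2}<1$. ∎

**Lemma 4.** *There is a function $\varphi$, mapping each pair of labels to a layer in both quorums, with the following property. For every layer $j$ and all sets $P,Q$ of labels, at most $F(|P|,|Q|)$ pairs in $P\times Q$ are mapped to $j$.*

*Proof:* Let $\psi$ be a $D^4$-wise independent uniform function from pairs of labels to $[D/2]$. Let $\varphi$ choose the layer of rank $\psi$ among the layers common to the two quorums. Any given layer is chosen with probability at most $2/D$.

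First suppose that $1\le|P|,|Q|\le D^2$. The choices on $P\times Q$ are then independent, and the expected number equal to $j$ is at most
$$2|P||Q|/D\le D(|P|+|Q|).$$
By (1), this number reaches $6D(|P|+|Q|)$ with probability at most $2^{-6D(|P|+|Q|)}$. There are at most $2^{2D}$ labels. The probability that this happens for some $j,P,Q$ is therefore at most
$$D\sum_{y,y'\ge1}2^{-4D(y+y')}\le4D\,2^{-8D}<1.$$
Fix $\psi$ so that it never happens.

For general $P$ and $Q$, cut each into as few parts of size at most $D^2$ as possible, and sum over the pairs of parts. The count is at most
$$6D\left(|P|\left\lceil\frac{|Q|}{D^2}\right\rceil+|Q|\left\lceil\frac{|P|}{D^2}\right\rceil\right)\le F(|P|,|Q|).\qquad∎$$

The union bound ranges over all labels, and hence over all quorums. So Lemma 4 applies whichever layers an input causes the senders to skip.

**Theorem 4.** *Let $w\le t^{1/4}$, and let $\rho,\mu$ be as in Section 4.1. On every input, QuorumJoin outputs each result exactly once. Each machine sends and receives $O(\rho m)$ words, and outputs*
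$$O\left(\rho m+(\mu-1)n+\frac{W}{\mu\rho}\right)$$
*results. The constants are absolute.*

*Proof:* **Correctness.** A result whose tuples are not both medium is output at a single matrix position, which receives both tuples. Now let $u\in S$ and $v\in T$ be medium with key $x$, and let $\varphi$ map their labels to $j$. Since $j$ lies in both quorums, exactly one cell of layer $j$ receives both tuples, namely $(j,h_j(x),p(u)\bmod\mu,p(v)\bmod\mu)$. There $u$ lies in exactly one strip. No other layer outputs the pair.

**Network transmission.** A tuple is sent to at most $\rho+g$ machines of the matrix, and to at most $D\mu\lambda=\rho$ machines in the layers. Each machine thus sends $O(\rho m)$ words.

A row receives $n/\rho\le\rho m$ tuples. A column receives small tuples from only $\rho$ machines, and it receives at most $n/g=\rho m$ other tuples.

Next consider a cell and a sender $\mathcal M_i$. The cell gets at most a fraction $2/\mu$ of any medium bundle. Tuples with non-exceptional keys are sent to it only if its bucket is not crowded at $\mathcal M_i$. These number at most $(2/\mu)(64m/q)=128m/g$.

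In each layer at most $q/64$ buckets are crowded at $\mathcal M_i$. By Lemma 3, fewer than $4q$ keys are exceptional there. Each has at most two medium bundles, of size less than $\rho$, so they contribute at most $8q\rho\le8t$ tuples. Summing over the senders, the number $L$ of tuples received by the cell satisfies
$$L\le128\rho m+8t^2\le136\rho m.\tag{5}$$

**Output in the matrix.** Fix a machine, and name the tuples of a result $u,v$ as in Section 4.2.

[CASE 1]: $u$ is small. The row contains $n/\rho$ tuples $v$. The small partners of $v$ in the column come from $\rho$ machines, with at most $\mu-1$ from each. There are at most $(\mu-1)n$ such results.

[CASE 2]: $u$ is not small and $v$ is big. Their bundles have sizes $s\ge\mu$ and $s'\ge\rho$. Of the $ss'$ results of this pair of bundles, the machine outputs at most $(2s/\mu)(2s'/\rho)$. In total there are at most $4W/(\mu\rho)$ such results.

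**Output in the layers.** By Lemma 4, a strip yields no more results than its weight. In a given cell, key $x$ has at most $|P_x|/D^2+1$ strips. Their total weight is at most
$$18|P_x||Q_x|/D+6D(|P_x|+|Q_x|).$$
Since $|P_x|\le2M_x/\mu$ and $|Q_x|\le2N_x/\mu$, all strips of the cell together weigh at most $72W/(D\mu^2)+6DL$.

A medium bundle has fewer than $\rho$ tuples, so $|Q_x|\le t\rho$. By (4) and $m\ge t^2$, a single strip weighs at most $18Dt\rho+6D^3\le24\rho m$.

The greedy rule gives a machine at most the average weight plus the weight of one strip. Dividing the total by $\lambda=\rho/(D\mu)$ and using (5), this is at most
$$\frac{72W}{\mu\rho}+816D^2\mu m+24\rho m.$$
Finally we apply (4) to the middle term. If $\mu=1$, then $D^2\mu m\le256\rho m$. If $\mu\ge2$, then $D^2\mu m\le\mu n\le2(\mu-1)n$. ∎

**Corollary 3.** *Let $w\le t^{1/4}$ and $\sigma\ge1$. With suitable parameters, QuorumJoin is $(1,O(1+\sqrt{t/\sigma}))$-minimal on every input with skew factor at least $\sigma$.*

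*Proof:* Take $\mu=1$, and let $\rho$ be the least power of two that is at least $\min(t,\sqrt{t\sigma})$. Dividing the bounds of Theorem 4 by $W/t\ge\sigma m$ gives $k=O(\rho/\sigma+t/\rho)=O(1+\sqrt{t/\sigma})$. ∎

**Corollary 4.** *Let $w\le t^{1/4}$, let $\rho$ be a power of two with $4\sqrt{wt}\le\rho\le t$, and let $\sigma\ge\rho^2/t$. Put $\kappa_0=t/\sqrt{\rho\max(\rho,\sigma)}$. With suitable $\mu$, each machine in QuorumJoin sends and receives $O(\rho m)$ words, and the output imbalance is $O(1+\kappa_0)$ on every input with skew factor at least $\sigma$.*

*Proof:* Since $\rho^2\ge Dt$, we have $g\le\rho/D$. Let $\mu$ be the largest power of two not exceeding $\min(g,\sqrt{\max(\rho,\sigma)/\rho})$. By Theorem 4 the output imbalance is
$$O\left(\frac\rho\sigma+\frac{(\mu-1)t}\sigma+\frac g\mu\right).$$
The first term is at most $1$ if $\sigma\ge\rho$, and at most $t/\rho=\kappa_0$ otherwise. The second is zero unless $\sigma>\rho$, in which case it is at most $t/\sqrt{\rho\sigma}=\kappa_0$. The third is at most $2\max(1,\kappa_0)$. ∎

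Corollary 3 matches Corollary 1, and Corollary 4 matches Theorem 1, up to constant factors.

**Computational cost.** We can take each $h_j$ to be a truncated polynomial of degree less than $4q$ over $GF(2^w)$. Likewise $\psi$ is a truncated polynomial of degree less than $D^4$ over $GF(2^{4D})$. Together they occupy $O(qD+D^4)=O(t)$ words.

Hashing takes $O(Dqm)=O(D\rho m)$ field operations per sender. The results of a matrix position form a constant number of cross products per key. A strip contains at most $D$ pairs per unit of weight, and testing a pair takes $w^{O(1)}$ time. The running time of each machine is therefore at most $w^{O(1)}$ times the output bound of Theorem 4.

### 4.6 Discussion

The functions $h_j$ and $\varphi$ depend only on $n,t,w,\rho,\mu$, and one choice serves all inputs. By the proofs of Lemmas 3 and 4, random coefficients give such a choice with probability at least $1-2^{-w}$. We do not know how to construct or certify one efficiently without randomness.

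The constants are large, and the condition $w\le t^{1/4}$ makes the upper bound asymptotic. Its purpose is to show that the lower bound cannot be raised, and we report no experiments.

## 5 Related Work

The closest work is that of Huang and Fu [6], from which we take $(\alpha,k)$-minimality, the skew factor and RandJoin. Their notion refines the minimal MapReduce algorithms of Tao, Lin and Xiao [14]. Matrices of machines were used earlier by Afrati and Ullman [1] and by Okcan and Riedewald [13]. The latter also balance input and output together. Li, Riedewald and Deng [10] study the trade-off between input duplication and load variance under random assignment. Metwally [11] gives scalable algorithms for skewed equi-joins.

In the massively parallel computation model, the cost is the amount of data received. Beame, Koutris and Suciu prove one-round lower bounds for arbitrary messages [2], and treat skew when the heavy hitters are known [3]. Koutris, Beame and Suciu [9] determine the worst-case one-round load, which for two tables is $n/\sqrt t$ up to logarithmic factors. They also treat heavy and light values by separate matrices. With a constant number of rounds, Hu, Tao and Yi [7] achieve load $O(n/t+\sqrt{W/t})$, and Hu and Yi [8] study acyclic joins.

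The idea behind Lemma 2, that a short message reveals few tuples of a random input, is from [2]. Theorem 2 is close to the bound of [9], adding that it holds at a prescribed skew factor. Theorem 3 is a standard concentration argument. In these works, emitting a result is free. To our knowledge, no earlier lower bound shows that balancing the output forces a deterministic algorithm to receive polynomially more data than a randomized one.

Giving each key logarithmically many fixed locations and using a majority of them is the idea of Upfal and Wigderson [15] for simulating shared memory. Lemma 3 is the corresponding expansion property. Lemma 4 is a variant of the probabilistic construction of two-source extractors by Chor and Goldreich [4], and the greedy rule is Graham's list scheduling [5]. Used directly, logarithmically many locations cost a logarithmic factor. QuorumJoin avoids it by spreading the results over all common layers and sharing the remaining error within each cell.

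## 6 Conclusion

For $n\ge t^3$, with $n$ and $t$ powers of two, and keys of $4\log_2n\le w\le t^{1/4}$ bits, the best deterministic one-round skew join for a given skew factor $\sigma\ge1$ has $k=\Theta(1+\sqrt{t/\sigma})$. At any one $\sigma\le t$, the term $t/\sigma$ in the bounds of Huang and Fu can thus be replaced by its square root, and by nothing asymptotically smaller. Constant $k$ needs skew factor of order $t$ without randomness, and about $\sqrt t$ with it.

We leave open an explicit construction of the hash functions, and the case of much longer keys. Theorem 1 also uses correctness on an input whose join is larger than expected. It does not cover an algorithm that is promised the output size and may give a wrong answer when the promise is false.
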